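# Light-Tailed Linear Non-Gaussian Causal Models Are Identifiable under Generic Nonlinear Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in linear non-Gaussian models rests on the independence between a cause and a residual, which a hidden confounder destroys. We show that enough of this independence survives if the cause has its own additive non-Gaussian noise and tails lighter than Poisson. Under these two assumptions, a linear effect is determined up to a countable set, whatever the confounder. It is determined uniquely when the confounding is generic in an explicit sense, and linear confounding is among the exceptions. When every variable meets the two assumptions, the whole graph and all its weights are identifiable under generic additive confounding, without instruments, proxies or restrictions on which pairs are confounded. For a bounded cause, a polynomial effect of unknown degree is also generically identifiable. Two conditional moments then suffice if the moment generating function of the noise has only simple zeros. Under a further regularity condition, we estimate a linear effect at the root-$n$ rate. The tail condition is sharp: for a Poisson cause, every real number can be a compatible effect.

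## 1 Introduction

Learning causal relations from observational data requires assumptions on how the data were generated. The linear non-Gaussian acyclic model (LiNGAM; Shimizu et al., 2006) identifies the whole causal graph when there are no hidden confounders. A cause is then independent of the residual of its effect. Li et al. (2026) showed that, for linear mixtures, this independence can be tested through the conditional mean and variance alone. They named nonlinear mixing as a direction for future work.

The absence of hidden confounders is hard to justify in applications. The main difficulty is a *bow*: a pair in which $X$ causes $Y$ and a hidden variable affects both. Existing results typically exclude bows, use an instrument or a proxy, or require the hidden variables to be Gaussian or to act linearly. Even in the linear case, $\ell$ confounders leave $\ell+1$ candidate values of the effect (Schkoda et al., 2024).

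What can be identified when the hidden variables have unknown dimension and act through unknown nonlinear functions? We show that, for light-tailed data, the generic answer is the entire causal graph with its weights. The two covariance equations of Li et al. remain valid under any confounding, for special test functions that can be located from the distribution of the cause. Nonlinearity of the confounding then rules out the false solutions.

Our contributions are the following. All assume an additive non-Gaussian noise in each variable treated as a cause.

- For a light-tailed cause, at most countably many linear effects fit the data, and generically exactly one does (Theorem 4.4). Both statements fail at Poisson tails (Proposition 4.6).
- A light-tailed LiNGAM is fully identifiable under generic additive hidden confounding, even if every edge is a bow (Theorem 6.1). Competing models may have arbitrary confounding.
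- For a bounded cause, a polynomial effect of unknown degree is generically identifiable. Under a simple-zero condition on the noise, the law of the cause and two conditional moments suffice (Theorem 4.5).
- Under a related simple-zero condition, an explicit estimator of a linear effect converges at the root-$n$ rate without modelling the confounder (Theorem 4.7).

## 2 Background

**Problem Definition.** We observe real variables $X$ and $Y$ generated by

$$X=U+\varepsilon,\qquad Y=f(X)+V,\qquad \varepsilon\perp\!\!\!\perp (U,V),\quad \varepsilon\text{ non-Gaussian}.\tag{1}$$

Constants count as Gaussian. The joint law of $(U,V)$ is unrestricted. Thus $U$ and $V$ may be any functions of any number of hidden variables, and $V$ includes the noise of $Y$. The causal effect $f$ is a real polynomial, to be determined up to an additive constant. When $V$ is integrable, we write

$$g(u)=\mathbb E[V\mid U=u].$$

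**Definition 2.1.** A polynomial $\tilde f$ is *compatible* if some model $(\tilde\varepsilon,\tilde U,\tilde V,\tilde f)$ of the form (1) generates the law of $(X,Y)$. It is *2-compatible* if some such model reproduces the law of $X$ and the functions $\mathbb E[Y\mid X]$ and $\mathrm{Var}(Y\mid X)$. A slope $c\in\mathbb R$ is compatible, or 2-compatible, if $x\mapsto cx$ is.

Statements about two conditional moments assume

$$\mathbb E[Y^2e^{tX}]<\infty\quad\text{for all }t\in\mathbb R.\tag{M}$$

**Light Tails.** Write $M_\xi(z)=\mathbb E e^{z\xi}$ for the moment generating function of $\xi$.

**Definition 2.2.** A variable $\xi$ is *light-tailed* if $M_\xi$ is finite on $\mathbb R$ and, for every $h>0$, we have $\log M_\xi(t)\le e^{h|t|}$ for all large $|t|$.

This covers bounded and sub-Gaussian variables, and tails $\exp(-|x|^p)$ with $p>1$. By Hölder's inequality, linear combinations of light-tailed variables are light-tailed. Likewise, (M) holds if $X$ is light-tailed and $\mathbb E|Y|^3<\infty$. For light-tailed $\xi$, the function $M_\xi$ is entire, and its zeros are isolated and non-real.

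We use Ostrovskii's strengthening of the Marcinkiewicz theorem (see Linnik & Ostrovskii, 1977; Eremenko & Fryntov, 2021).

**Lemma 2.3** (Ostrovskii). *If $M_\xi$ is entire, has no zeros, and satisfies $\log^+\log^+|M_\xi(z)|=o(|z|)$ as $|z|\to\infty$, then $\xi$ is Gaussian.*

**Lemma 2.4.** *Let $X=\xi+\xi'$ be light-tailed, with $\xi\perp\!\!\!\perp\xi'$. Then $\xi$ is light-tailed. If $\xi$ is non-Gaussian, then $M_\xi$ has a zero. If in addition $X$ is bounded, then $M_\xi$ has infinitely many distinct zeros.*

*Proof.* On $\mathbb R$ we have $M_X=M_\xi M_{\xi'}$, so both factors are finite. Since $M_{\xi'}(t)\ge e^{t\mathbb E\xi'}$, the variable $\xi$ is light-tailed. The bound $|M_\xi(z)|\le M_\xi(\mathrm{Re}\,z)$ and Lemma 2.3 give a zero.

If $X$ is bounded, so is $\xi$, and $M_\xi$ has exponential type. If it had finitely many zeros, Hadamard's theorem would give $M_\xi(z)=P(z)e^{az}$ for a polynomial $P$. Boundedness on the imaginary axis forces $P$ to be constant, which contradicts the existence of a zero. ∎

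**Genericity.** A subset of the real Hilbert space $L^2(\mathbb P_U)$ is *thin* if it is covered by countably many sets of the form

$$\{h:\ P(\langle h,h_1\rangle,\dots,\langle h,h_q\rangle)=0\},$$

where $h_1,\dots,h_q$ are linearly independent and $P$ is a nonzero real polynomial. Each such set is closed and nowhere dense. It is also null under every Gaussian measure with full support, because the $q$ coordinates then have a joint density.

## 3 Motivation

Li et al. (2026, Theorem 4.3) characterize the independence of two linear mixtures $X$ and $R$ by

$$\mathrm{Cov}(\varphi(X),R)=\mathrm{Cov}(\varphi(X),R^2)=0$$

for all bounded continuous $\varphi$. In model (1), these equations generally fail for the true residual $R=Y-f(X)=V$. They still hold for $\varphi(x)=e^{zx}$ when $z$ is a zero of $M_\varepsilon$, because

$$\mathbb E[V^re^{zX}]=M_\varepsilon(z)\,\mathbb E[V^re^{zU}]=0,\qquad r=0,1,2.$$

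So $e^{zX}$ is a valid instrument, although it is a function of the cause itself.

We do not observe $M_\varepsilon$, but its zeros are among those of $M_X=M_\varepsilon M_U$. The task is to tell them from the zeros of $M_U$.

For example, let $f(x)=\beta x$, $U\sim\mathcal U(-1,1)$, $V=U+\lambda U^2$, and $\varepsilon\sim\mathcal U(-a,a)$ with $a$ irrational. For integers $k\ne0$, the instrumental-variable ratio at the zeros of $M_X$ is

$$\frac{\mathbb E[Ye^{zX}]}{\mathbb E[Xe^{zX}]}=\begin{cases}\beta,& z=i\pi k/a,\\[2pt] \beta+1+\dfrac{2i\lambda}{\pi k},& z=i\pi k.\end{cases}$$

If $\lambda=0$, the confounding is linear and there are two real answers. If $\lambda\neq0$, the false answer leaves the real line. We will show that every competing model must announce itself at some zero, so that discarding the false zeros proves identifiability.

## 4 Method

We first treat linear effects in Theorem 4.4 and polynomial effects in Theorem 4.5. We then show which assumptions are needed, and derive an estimator in Theorem 4.7. Throughout, $X$ is light-tailed unless stated otherwise.

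### 4.1 Characterization of Compatible Effects

**Lemma 4.1.** *Let $\tilde f$ be compatible, with noise $\tilde\varepsilon$, and let $M_{\tilde\varepsilon}(z)=0$. Then*

$$\mathbb E\big[e^{zX}e^{is(Y-\tilde f(X))}\big]=0\quad\text{for all }s\in\mathbb R.\tag{2}$$

*If (M) holds and $\tilde f$ is only 2-compatible, then*

$$\mathbb E\big[(Y-\tilde f(X))^re^{zX}\big]=0,\qquad r=0,1,2.\tag{3}$$

*In both cases at least one such $z$ exists, and it is a zero of $M_X$.*

*Proof.* The left side of (2) depends only on the law of $(X,Y)$. The left side of (3) depends only on the law of $X$ and the two conditional moments. Each can therefore be computed in the competing model. There the residual is $\tilde V$, and independence factors out $M_{\tilde\varepsilon}(z)=0$. The last claim follows from Lemma 2.4 and $M_X=M_{\tilde\varepsilon}M_{\tilde U}$. ∎

The following property is the only possible obstruction to uniqueness of a linear effect.

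**Definition 4.2.** A pair $(U,V)$ with $U$ light-tailed is *resonant* if, for some $z\in\mathbb C$ and some real $\delta\ne0$,

$$\mathbb E[e^{zU}\mid V-\delta U]=0\quad\text{a.s.}$$

By uniqueness of Fourier transforms, this is equivalent to $\mathbb E[e^{zU}e^{is(V-\delta U)}]=0$ for all real $s$. We also define a set that depends only on the law of $U$:

$$\mathcal E_U=\bigcup_{z:\,M_U(z)=0}\Big\{h\in L^2(\mathbb P_U):\ \mathbb E[h(U)e^{zU}]\text{ is a real multiple of }M_U'(z)\Big\}.$$

Call $U$ *non-lattice* if it is not supported on any set $a+b\mathbb Z$.

**Lemma 4.3.** *Let $U$ be light-tailed. If $U$ is non-lattice, then $\mathcal E_U$ is covered by countably many closed hyperplanes, and so is thin. Each of the following conditions implies that $(U,V)$ is not resonant:*

*(a) $\mathbb EV^2<\infty$ and $g\notin\mathcal E_U$.*

*(b) $U$ is Gaussian, and $V$ is arbitrary.*

*(c) $U\perp\!\!\!\perp V$.*

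*(d) $U$ has no atoms and $V=\psi(U)+W$, where $\psi:\mathbb R\to\mathbb R$ is strictly convex or strictly concave, and $W\perp\!\!\!\perp U$ has a characteristic function that is nonzero on a dense set.*

The proof is in Appendix A.1.

**Theorem 4.4** (Linear effects). *In model (1), let $f(x)=\beta x$ and let $X$ be light-tailed.*

*(i) At most countably many slopes are compatible.*

*(ii) If $(U,V)$ is not resonant, then $\beta$ is the only compatible slope. In particular, this holds if $\mathbb EV^2<\infty$ and $g\notin\mathcal E_U$.*

*(iii) If (M) holds, $g\notin\mathcal E_U$, and all zeros of $M_\varepsilon$ are simple, then $\beta$ is the only 2-compatible slope.*

*Proof.* (i) For real $s$, let $\Psi_s(t)=\mathbb E e^{tX+isY}$. This function is entire in $t$, and $\Psi_s\to M_X$ locally uniformly as $s\to0$. By Lemma 4.1, each compatible slope $c$ is attached to a zero $z$ of $M_X$ such that

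$$\Psi_s(z-ics)=0\quad\text{for all real }s.$$

Let $z$ have multiplicity $\mu$. By Hurwitz's theorem, $\Psi_s$ has exactly $\mu$ zeros, counted with multiplicity, in a fixed small disc around $z$ when $s$ is small. For $s\ne0$, distinct slopes give distinct zeros. Hence at most $\mu$ slopes are attached to $z$. Since $M_X$ has countably many zeros, (i) follows.

(ii) Suppose that $c=\beta+\delta$ is compatible and $\delta\ne0$. Then $Y-cX=(V-\delta U)-\delta\varepsilon$, so (2) reads

$$M_\varepsilon(z-i\delta s)\;\mathbb E\big[e^{zU}e^{is(V-\delta U)}\big]=0\quad\text{for all real }s.$$

The first factor vanishes only at isolated values of $s$. The second is continuous, so it vanishes identically. Thus $(U,V)$ is resonant.

(iii) Suppose that $c=\beta+\delta$ is 2-compatible and $\delta\ne0$. Take $z$ from Lemma 4.1, and put $A_r=\mathbb E[(V-\delta U)^re^{zU}]$. Let $m_0,m_1,m_2$ be the values of $M_\varepsilon,M_\varepsilon',M_\varepsilon''$ at $z$. Then (3) reads

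$$m_0A_0=0,\qquad m_0A_1-\delta m_1A_0=0,\qquad m_0A_2-2\delta m_1A_1+\delta^2m_2A_0=0.$$

If $m_0\ne0$, the first two equations give $A_0=A_1=0$. If $m_0=0$, then $m_1\ne0$, and the last two give the same conclusion. So $M_U(z)=0$ and $\mathbb E[g(U)e^{zU}]=\delta M_U'(z)$. This means $g\in\mathcal E_U$, a contradiction. ∎

The condition $g\notin\mathcal E_U$ concerns one regression function. It places no restriction on $\beta$, on the noise, or on the other features of the law of $V$ given $U$. The competing models need not be generic.

### 4.2 Polynomial Effects

Suppose that $X$ is bounded. Every competing noise then has infinitely many zeros, and each zero supplies an equation. This allows nonlinear effects.

**Theorem 4.5** (Polynomial effects). *In model (1), let $X$ be bounded, let $U$ have infinite support, and let $\mathbb EV^2<\infty$. There is a thin set $\mathcal E\subset L^2(\mathbb P_U)$, depending only on the laws of $U$ and $\varepsilon$, such that the following hold whenever $g\notin\mathcal E$.*

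*(i) Every compatible polynomial, of any degree, differs from $f$ by a constant.*

*(ii) If all zeros of $M_\varepsilon$ are simple, the same is true of every 2-compatible polynomial.*

Uniform and two-valued noises have only simple zeros. The proof, in Appendix A.2, turns each zero into a linear equation for $g$. A competitor has finitely many coefficients, and these cannot absorb infinitely many independent equations.

### 4.3 Necessity of the Assumptions

**Some confounding must be excluded.** Let $f(x)=\beta x$ and $V=\delta U+W$, with $\delta\ne0$, $W\perp\!\!\!\perp U$ and $U$ non-Gaussian. Then $Y=(\beta+\delta)X+(W-\delta\varepsilon)$. Exchanging the roles of $U$ and $\varepsilon$ shows that $\beta+\delta$ is compatible. This is the familiar ambiguity of linear latent-variable models.

**One conditional moment is not enough.** Let $U$ and $\varepsilon$ both be uniform on $(-1,1)$, as in Figure 2 of Li et al. (2026). Replace $f(x)$ by $f(x)+\delta x$ and $V$ by $V-2\delta U$. This adds $\delta(\varepsilon-U)$ to $Y$, which leaves $\mathbb E[Y\mid X]$ unchanged for every $g$ and $\delta$. So the conditional variance cannot be dropped from Theorems 4.4(iii) and 4.5(ii).

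**The tail condition is sharp.**

**Proposition 4.6.** *There is a model (1) with linear $f$, Poisson $X$ and zero-free $M_U$ in which every real slope is compatible.*

*Proof.* Let $X\sim\mathrm{Poisson}(1)$ and $Y=L_0+\dots+L_X$. The $L_j$ are independent of each other and of $X$, with density $p(y)=e^{-|y|}/2$.

Fix $c\in\mathbb R$ and put $\eta=e^{-|c|}/4$. Write $\mathsf D_c$ for the point mass at $c$, and let $\nu$ be the signed measure $p-\eta\mathsf D_c$. We have

$$(p*p)(y)=\tfrac14(1+|y|)e^{-|y|}\ge2\eta\,p(y-c).$$

Hence $\nu*\nu\ge0$ and $p*\nu\ge0$. Separating even and odd $k$ gives $p*\nu^{*k}\ge0$ for all $k\geq 0$. Since $\nu$ has total mass $1-\eta$,

$$Q=e^{\eta-1}\sum_{k\ge0}\frac1{k!}\,\mathsf D_k\otimes(p*\nu^{*k})$$

is a probability law on $\mathbb R^2$.

Take $(U,W)\sim Q$ and an independent $\varepsilon\sim\mathrm{Poisson}(\eta)$. The characteristic function of $(U+\varepsilon,\,W+c\varepsilon)$ at $(t,s)$ is

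$$\hat p(s)\,e^{\eta-1+e^{it}\hat p(s)-\eta e^{i(t+cs)}}\;e^{\eta(e^{i(t+cs)}-1)}=\hat p(s)\,e^{e^{it}\hat p(s)-1}.$$

This is the characteristic function of $(X,Y)$. So $c$ is compatible, with $V=W-cU$. Finally, $U\sim\mathrm{Poisson}(1-\eta)$, and $M_U$ has no zeros. ∎

Here $\mathcal E_U$ is empty. After rescaling $X$ by any $h>0$, we have $\log M_X(t)\le e^{h|t|}$. Thus Theorem 4.4(i) and (ii) both fail if "every $h$" in Definition 2.2 is replaced by one fixed $h$, however small.

### 4.4 The Estimator and Its Asymptotic Distribution

Given i.i.d. observations $(x_j,y_j)_{j=1}^n$ and a radius $R$, find the zeros of $\widehat M(z)=n^{-1}\sum_je^{zx_j}$ in $|z|<R$. At each simple zero, compute

$$\hat c(z)=\frac{\sum_jy_je^{zx_j}}{\sum_jx_je^{zx_j}},\qquad \widehat T(z)=|\mathrm{Im}\,\hat c(z)|+\Big|\frac1n\sum_j\big(y_j-\hat c(z)x_j\big)^2e^{zx_j}\Big|.$$

The score $\widehat T$ measures how far the equations (3) are from having a real solution. Let $\hat\beta=\mathrm{Re}\,\hat c(z)$ at a zero with the smallest score. If there is no simple zero, set $\hat\beta=0$.

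**Theorem 4.7.** *Let $f(x)=\beta x$, let $X$ be light-tailed, and assume (M) and $g\notin\mathcal E_U$. Suppose that the zeros of $M_X$ in $|z|\le R$ are simple, lie in the interior, and include a zero of $M_\varepsilon$. Then*

$$\hat\beta-\beta=O_P(n^{-1/2}).$$

*Moreover, let $z_0$ be any zero of $M_\varepsilon$ in the disc, and let $\hat z$ be the nearest zero of $\widehat M$. Then*

$$\sqrt n\,\big(\mathrm{Re}\,\hat c(\hat z)-\beta\big)\xrightarrow{d}\mathcal N\Big(0,\ \mathrm{Var}\,\mathrm{Re}\,\frac{(V-q)e^{z_0X}}{M_X'(z_0)}\Big),\qquad q=\frac{\mathbb E[VXe^{z_0X}]}{M_X'(z_0)}.$$

The proof is in Appendix A.3.

## 5 Related Works

The two-moment criterion of Li et al. (2026) builds on Theorem 5.7.1 of Kagan et al. (1973), and concerns linear mixtures. Linear hidden confounders have been handled by overcomplete ICA (Hoyer et al., 2008; Salehkaleybar et al., 2020) and by cumulants (Schkoda et al., 2024; Chen et al., 2025). These methods can orient a bow, but its weight remains ambiguous. The ambiguity can be removed by a proxy or an instrument (Tramontano et al., 2025), or by a sign restriction when there is one confounder (Lewbel et al., 2024). Gaussian confounders are treated by Shuai et al. (2023) and by the latent instrument model of Ebbes et al. (2005). The latter is model (1) with linear $f$, discrete $\varepsilon$ and jointly Gaussian $(U,V)$.

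For more general confounding, Wang & Drton (2023) recover bow-free graphs. Tramontano et al. (2024) allow arbitrary nonlinear confounding and characterize the generically identifiable weights of a given graph. Their model does not give a confounded variable its own additive noise, so a two-variable bow fits every slope. We add this noise, together with light tails, and obtain identifiability for every graph.

Zeros of transforms are an established tool for deconvolution. Lane & Bates (1987) separate convolution factors through the components of a zero set. Gassiat et al. (2022) separate a light-tailed signal from noise that is independent across known coordinates. Their hypothesis excludes zero sets parallel to the axes, and Definition 4.2 is an oblique counterpart of it. In our problem, the coordinates in which the noises are independent are the unknown. Xiao et al. (2026) use real and complex zeros in overcomplete ICA to build functions whose means vanish under every shift. The identity in Section 3 is of this kind. Our contribution is to use it to exclude all competing causal models.

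## 6 Application in Causal Discovery

Consider $d$ observed variables with

$$\mathbf X=B\mathbf X+\boldsymbol\varepsilon+\mathbf N.\tag{4}$$

Here $B$ is the weight matrix of a directed acyclic graph. The noises $\varepsilon_1,\dots,\varepsilon_d$ are non-Gaussian, and $\varepsilon_1,\dots,\varepsilon_d,\mathbf N$ are mutually independent. The random vector $\mathbf N$ collects all hidden influences, and its coordinates may be arbitrarily dependent. The case $\mathbf N=0$ is LiNGAM.

**Theorem 6.1** (Identifiability of the graph). *In model (4), let every $X_i$ be light-tailed. Suppose that, for each pair $i\ne k$, at least one of $(N_i,N_k)$ and $(N_k,N_i)$ is not resonant. Then every model of the form (4) that generates the law of $\mathbf X$ has the same matrix $B$.*

*Proof.* Let $(\tilde B,\tilde{\boldsymbol\varepsilon},\tilde{\mathbf N})$ generate the same law. Put

$$\mathbf Z=(I-B)\mathbf X=\boldsymbol\varepsilon+\mathbf N,\qquad C=(I-B)(I-\tilde B)^{-1}.$$

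Each $Z_i$ is light-tailed, and hence so are $\varepsilon_i$ and $N_i$. Moreover, $\mathbf Z$ has the law of $C(\tilde{\boldsymbol\varepsilon}+\tilde{\mathbf N})$.

Suppose that column $j$ of $C$ has nonzero entries in two rows $i$ and $k$. Label them so that $(N_i,N_k)$ is not resonant. The pair $(Z_i,Z_k)$ follows model (1) with noise $\varepsilon_i$, slope $0$, and $(U,V)=(N_i,N_k+\varepsilon_k)$.

The slope $c=C_{kj}/C_{ij}\ne0$ is also compatible for this pair. Indeed, in the competing model $C_{ij}\tilde\varepsilon_j$ is an independent non-Gaussian summand of $Z_i$, and $Z_k-cZ_i$ does not involve $\tilde\varepsilon_j$. By Theorem 4.4(ii), there are $z$ and $\delta\ne0$ with

$$\mathbb E\big[e^{zN_i}e^{\mathrm is(N_k-\delta N_i)}\big]\,M_{\varepsilon_k}(\mathrm is)=0\quad\text{for all real }s.$$

The second factor has isolated zeros, so the first vanishes identically. Hence $(N_i,N_k)$ is resonant, a contradiction.

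Each column of the invertible matrix $C$ therefore has exactly one nonzero entry. So $I-B=C(I-\tilde B)$ is obtained by permuting and rescaling the rows of $I-\tilde B$. Its diagonal has no zeros, so a nontrivial permutation would produce a directed cycle in $\tilde B$. Thus $C$ is diagonal, and the unit diagonals give $C=I$. ∎

The last paragraph is the usual LiNGAM argument. The hypothesis can be checked pair by pair with Lemma 4.3, and it allows unconfounded pairs. It also holds for randomly chosen confounding mechanisms.

**Corollary 6.2.** *Let $H$ take values in a compact metric space $\mathcal H$, with at least three points in its support. Draw $\psi_1,\dots,\psi_d$ independently from Gaussian measures with full support on $C(\mathcal H)$, and set $N_i=\psi_i(H)$. For almost every draw, the conclusion of Theorem 6.1 holds for all acyclic $B$ and all light-tailed non-Gaussian noises.*

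*Proof.* Each $N_i$ is bounded, so each $X_i$ is light-tailed. At three support points of $H$, the values of $\psi_i$ have a joint density. Their differences almost surely have an irrational ratio, so $N_i$ is non-lattice.

Fix such a $\psi_i$. By Appendix A.1, resonance of $(N_i,N_k)$ requires $\mathbb E[\psi_k(H)\,w_z(N_i)]=0$ for one of countably many continuous functions $w_z$, with $w_z(N_i)$ not almost surely zero. Each expectation is a continuous linear functional of $\psi_k$. It is nonzero, as the choice $\psi_k=w_z\circ\psi_i$ shows. It therefore vanishes with probability zero. ∎

For two variables, the direction is identified against nonlinear alternatives as well.

**Corollary 6.3.** *Assume the hypotheses of Theorem 4.4(ii) or Theorem 4.5(i), with $f$ nonconstant. Then the law of $(X,Y)$ admits no representation $X=\psi(Y,H)+\tilde\varepsilon$, for any measurable $\psi$ and hidden $H$, with $\tilde\varepsilon$ non-Gaussian and independent of $(Y,H)$.*

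*Proof.* Taking $\tilde U=\psi(Y,H)$ and $\tilde V=Y$ would make $\tilde f=0$ compatible. ∎

## 7 Conclusion and Discussion

For light-tailed variables with their own additive non-Gaussian noises, generic hidden confounding does not prevent identification of a linear causal model. The ambiguity of linear latent-variable models is an exceptional case. For two variables and a noise with simple zeros, the two conditional moments that test independence also generically identify the effect.

The results have limits. Laplace and Student noises are not covered, and Proposition 4.6 shows that the tail condition cannot simply be removed. Non-resonance is sufficient for uniqueness, but we do not claim that it is necessary. The rate in Theorem 4.7 holds for each fixed model and is not claimed uniformly. Nearly linear confounding, or noise that is weak or nearly Gaussian, may require very large samples. We report no experiments, and we leave estimation of the full graph and nonparametric effects open.

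## Appendix A: Proof of the Main Results

### A.1 Proof of Lemma 4.3

Let $z$ be a zero of $M_U$. Put $\omega=M_U'(z)$ if this is nonzero, and $\omega=1$ otherwise. Define

$$w_z(u)=\mathrm{Im}(\bar\omega e^{zu})=|\omega|\,e^{u\,\mathrm{Re}\,z}\sin(u\,\mathrm{Im}\,z-\arg\omega).$$

If $\mathbb E[h(U)e^{zU}]$ is a real multiple of $M_U'(z)$, then $\langle h,w_z\rangle=0$. Since $\mathrm{Im}\,z\ne0$, the function $w_z$ vanishes only on a set $a+b\mathbb Z$. For non-lattice $U$, it is therefore a nonzero element of $L^2(\mathbb P_U)$. So countably many closed hyperplanes cover $\mathcal E_U$.

Now suppose that $(U,V)$ is resonant, with parameters $z$ and $\delta$. Taking expectations gives $M_U(z)=0$. We contradict each condition in turn.

(a) Multiply the defining identity by $V-\delta U$ and take expectations. This gives $\mathbb E[g(U)e^{zU}]=\delta M_U'(z)$, so $g\in\mathcal E_U$.

(b) A Gaussian moment generating function has no zeros.

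(c) Independence gives $M_U(z-i\delta s)\,\mathbb Ee^{isV}=0$. The second factor is nonzero near $s=0$. So $M_U$ vanishes on a segment, which is impossible.

(d) Put $\chi(u)=\psi(u)-\delta u$. Dividing by the characteristic function of $W$ and using continuity gives $\mathbb E[e^{zU}\mid\chi(U)]=0$.

If $\chi$ is injective, this says $e^{zU}=0$, which is absurd. Otherwise, $\chi$ has two strictly monotone branches, with inverses $u_-<u_+$ on a common range. Let $\nu_\pm$ be the images under $\chi$ of $\mathbb P_U$ restricted to the two branches. These measures have no atoms, and

$$e^{zu_+(y)}\nu_+(dy)+e^{zu_-(y)}\nu_-(dy)=0.$$

Hence $\nu_+$ and $\nu_-$ are equivalent, and $e^{z(u_+(y)-u_-(y))}$ is a negative real number for $\nu_+$-almost every $y$. The gap $u_+-u_-$ is strictly monotone in $y$, so only countably many $y$ qualify. Thus $\nu_+=\nu_-=0$, although their masses sum to one. ∎

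### A.2 Proof of Theorem 4.5

Let $\tilde f$ be compatible, or 2-compatible in case (ii). Suppose that $\Delta=\tilde f-f$ has degree $p\ge1$. Then $Y-\tilde f(X)=V-\Delta(X)$.

*Step 1: each zero gives a linear equation for $g$.* Let $z$ be a zero of $M_{\tilde\varepsilon}$, and let $\mu\ge0$ be its multiplicity as a zero of $M_\varepsilon$. For a nonzero polynomial $P$, Taylor's formula gives

$$\mathbb E[P(u+\varepsilon)e^{z\varepsilon}]=\sum_{j\ge\mu}\frac{M_\varepsilon^{(j)}(z)}{j!}P^{(j)}(u).$$

This polynomial in $u$ is zero if $\deg P<\mu$. Otherwise it is nonzero, because the term $j=\mu$ has strictly the highest degree. Put

$$k_j(u)=\mathbb E[\Delta(u+\varepsilon)^je^{z\varepsilon}],\qquad \ell=\lceil\mu/p\rceil.$$

Then $k_j=0$ for $j<\ell$, and $k_\ell$ is a nonzero polynomial of degree at most $\ell p$. We claim that

$$(\ell+1)\,\mathbb E\big[g(U)k_\ell(U)e^{zU}\big]=\mathbb E\big[k_{\ell+1}(U)e^{zU}\big].\tag{5}$$

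In case (i), condition on $(U,V)$ in (2) and expand $e^{-is\Delta(X)}$ in powers of $s$. The expansion is uniform because $X$ is bounded. Dividing by $(-is)^\ell/\ell!$ gives

$$\mathbb E\Big[e^{zU}e^{isV}\Big(k_\ell(U)-\frac{is}{\ell+1}k_{\ell+1}(U)\Big)\Big]=O(s^2).$$

The left side is differentiable because $V$ is integrable. Its derivative at $s=0$ must vanish, which is (5).

In case (ii), we have $\mu\le1$, so $\ell+1\le2$. Expand (3) with $r=\ell+1$ by the binomial theorem. Only the terms containing $\Delta^\ell$ and $\Delta^{\ell+1}$ survive, and they give (5).

*Step 2: the equations are independent.* By Lemma 2.4, $M_{\tilde\varepsilon}$ has $p+2$ distinct zeros $z_1,\dots,z_{p+2}$. All are zeros of $M_X$. Let $\ell_n$ be the index $\ell$ belonging to $z_n$, and let $h_n(u)$ be the corresponding function $k_{\ell_n}(u)e^{z_nu}$.

Nonzero polynomials times distinct exponentials are linearly independent over $\mathbb C$ as entire functions. The support of $U$ is bounded and infinite, so it has an accumulation point. Hence the $h_n$ remain independent in the complexification of $L^2(\mathbb P_U)$. Their real and imaginary parts therefore span a real space of dimension at least $p+2$.

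*Step 3: eliminating the competitor.* Fix $p$ and $z_1,\dots,z_{p+2}$, which also fixes the $\ell_n$. Let $L\subset L^2(\mathbb P_U)$ be spanned by the real and imaginary parts of $u^je^{z_nu}$, for $0\le j\le\ell_np$ and $1\le n\le p+2$. This finite-dimensional space does not depend on $\Delta$. The equations (5) involve $g$ only through its orthogonal projection $\gamma$ onto $L$.

Let $S\subset\mathbb R^{p+1}\times L$ consist of the pairs $(\Delta,\gamma)$ with $\deg\Delta=p$ that satisfy all $p+2$ equations. The equations are polynomial in these coordinates, so $S$ is semialgebraic. By Step 2, the fibre over each $\Delta$ is empty or is an affine subspace of codimension at least $p+2$.

We use three standard facts about semialgebraic sets (van den Dries, 1998):

- The dimension of a set is at most the dimension of the base plus the largest dimension of a fibre.
- Projections are semialgebraic and do not increase dimension.
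- A set of less than full dimension lies in the zero set of a nonzero polynomial.

The first fact gives

$$\dim S\le(p+1)+\dim L-(p+2)<\dim L.$$

By the other two, $\gamma$ lies in the zero set of a nonzero polynomial on $L$. This polynomial depends only on $p$, the chosen zeros, and the laws of $U$ and $\varepsilon$.

There are countably many choices of $p\geq 1$ and of $p+2$ distinct zeros of $M_X$. Let $\mathcal E$ be the union of the resulting sets of functions $g$. It is thin, and we have shown that a nonconstant $\Delta$ forces $g\in\mathcal E$. ∎

### A.3 Proof of Theorem 4.7

Put $G(z)=\mathbb E[Ve^{zX}]=M_\varepsilon(z)\,\mathbb E[Ve^{zU}]$. Let $\widehat G$ be its empirical version, with $v_j=y_j-\beta x_j$. Then $\hat c=\beta+\widehat G/\widehat M'$.

By (M) and the uniform law of large numbers, the empirical means of $X^aY^be^{zX}$ with $a+b\le2$ converge uniformly on compact sets, almost surely. By Hurwitz's theorem, the zeros of $\widehat M$ in the disc are eventually simple and correspond one-to-one to those of $M_X$, to which they converge. Each zero $z_0$ of $M_X$ in the disc is simple, so it belongs to exactly one factor. Let $\hat z$ be the corresponding empirical zero.

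If $M_U(z_0)=0$, then

$$\hat c(\hat z)\to\beta+\frac{\mathbb E[g(U)e^{z_0U}]}{M_U'(z_0)}.$$

The limit is not real, because $g\notin\mathcal E_U$. So $\widehat T(\hat z)$ has a positive limit.

If $M_\varepsilon(z_0)=0$, then $G(z_0)=0$ and $\mathbb E[V^2e^{z_0X}]=0$. So $\hat c(\hat z)\to\beta$ and $\widehat T(\hat z)\to0$. The central limit theorem gives $\widehat M(z_0),\widehat G(z_0)=O_P(n^{-1/2})$. Expanding the equation $\widehat M(\hat z)=0$ around $z_0$ gives

$$\hat z-z_0=-\frac{\widehat M(z_0)}{M_X'(z_0)}+o_P(n^{-1/2}).$$

Since $q=G'(z_0)/M_X'(z_0)$, expanding $\widehat G$ then gives

$$\hat c(\hat z)-\beta=\frac{\widehat G(z_0)-q\,\widehat M(z_0)}{M_X'(z_0)}+o_P(n^{-1/2}).$$

The leading term is an average of i.i.d. copies of $(V-q)e^{z_0X}/M_X'(z_0)$. This variable has mean zero, and it has finite variance by (M). The normal limit follows.

Finally, with probability tending to one, the smallest score is attained at one of the finitely many zeros of the second kind. Hence $\hat\beta-\beta=O_P(n^{-1/2})$. ∎
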